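# A Scale-Free Index Policy for Finite-Horizon Restless Bandits and Adaptive Video Streaming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study finite-horizon restless multi-action bandits in which $N$ independent users with known finite models share a hard resource budget in each of $T$ frames. Resource use is nonnegative and idling is free. Xiong et al. (MobiHoc 2022) gave an index policy that is asymptotically optimal when a fixed instance is replicated many times. We replace this limit with a bound that holds on every instance. For per-frame rewards in $[0,1]$, our `Stake Index Policy` comes within $\sqrt6\,T^{3/2}\sqrt N$ of the linear programming (LP) upper bound. All users may differ, and the bound does not depend on the numbers of states and actions, the budgets, or the sizes of the resource requests. For $2\le T\le N$, no policy has a better worst-case distance to the LP bound, up to a universal constant. We also determine this distance, up to a universal constant, for every profile of user reward ranges. In the video streaming model with bounded QoE parameters and buffers of $B\le T$ chunks, the gap falls to $O(T\sqrt{BN})$ without any mixing condition. This order is tight against the LP bound when channels may vary over time.

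**CCS CONCEPTS:** Networks → Network performance analysis; Computing methodologies → Sequential decision making.

**KEYWORDS:** Restless bandits, index policy, optimality gap, video streaming.

## 1 INTRODUCTION

An access point (AP) that streams video to many users must decide in every frame whom to serve, at which bitrate, and with how much of its resource. The users are seldom alike. One at the cell edge may need most of a frame to receive a chunk, while one near the AP needs very little. Sessions can also last for more frames than there are users.

Xiong, Qin, Li, Singh and Li [18] model this task as a finite-horizon restless multi-action bandit. Their main planning result [18, Theorem 1] fixes the horizon and the user classes, takes $\eta$ users of each class, and multiplies the budget by $\eta$. It states that their index policy loses $o(\eta)$ in total quality of experience (QoE). In this limit every user has many copies, every request is negligible, and the horizon is short relative to the population. In this paper, we ask what can be guaranteed without these three properties.

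We formulate the problem in Section 3 and design the `Stake Index Policy` in Section 4. The *stake* $\rho_n$ of user $n$ bounds the range of its total reward. Sort the stakes in decreasing order, put $\rho_n=0$ for $n>N$, and define

$$\Phi_T(\rho):=\sum_{n\le T}\rho_n+\Big(T\sum_{n>T}\rho_n^2\Big)^{1/2}. \tag{1}$$

For independent users with known models, nonnegative resource use and a free idle action, our policy comes within $\sqrt6\,\Phi_T(\rho)$ of the LP bound (Theorem 1). For every $T$ and $\rho$, there is an instance on which all policies stay at least $\Phi_T(\rho)/12$ below that bound (Theorem 2). The main step compares the stake refused in one frame with the workload of an M/G/1 queue. We choose the priorities so that the request sizes cancel from the resulting bound.

In Section 5 we use the structure of playback buffers to make asymptotic optimality uniform in the horizon. With bounded QoE parameters, the loss per user and frame is $O(\sqrt{B/N})$ for all $T\ge B$ (Theorem 3). Theorem 4 matches this order using time-varying channels.

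All our lower bounds concern the distance to the LP bound. They do not exclude policies that come closer to the true optimum. We do not treat the learning problem of [18].

## 2 RELATED WORK

**Video Streaming in Wireless Networks.** The QoE objective we use balances quality, rebuffering and quality changes, as in [20]. Its multi-user formulation and its occupancy measure relaxation are taken from [18]. We keep both and change how the relaxed solution is made feasible.

**Finite-Horizon Restless Bandits.** For a fixed horizon, total gaps of $o(N)$, $O(\sqrt N\log N)$ and $O(\sqrt N)$ were obtained in [13], [21] and [5], respectively. Brown and Zhang [6] proved $O(\sqrt N)$ for heterogeneous users and several resources. The explicit bound closest to ours is due to Ghosh et al. [10]. They allow arbitrary nonnegative costs and obtain a leading term $O(T^2\sqrt{K|\mathcal S|N})$ for $K$ classes with $|\mathcal S|$ states and rewards in $[0,1]$. Theorem 1 improves this by a factor $\sqrt{TK|\mathcal S|}$, and remains informative when $K=N$.

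Faster rates in $N$ are known for a fixed model under non-degeneracy [6, 9, 22]. They are also known for identical two-action users when the LP solution is unique [19]. These bounds have instance-dependent constants, and are better than ours as $N\to\infty$ on the instances they cover. For average rewards, [16, 23] treat heterogeneous users under mixing conditions and bounded costs, and [12] studies faster rates. We know of no earlier result that determines the worst-case LP gap jointly in the horizon and the users' reward ranges.

**Sources of the Techniques.** Acting on the advice of simulated users is the idea of Hong et al. [11]. Thinning a fractional solution and then repairing violations is standard for packing problems [4], and safety margins were used for multi-agent MDPs in [8]. The ratio ordering is Dantzig's knapsack rule [7]. The first term of (1) is the familiar Shapley–Folkman term in duality gaps of separable problems [3]. The expression (1) and its relation to partitions appear in the study of Rademacher sums [14], which guides our lower bound. The Poisson replacement in Lemma 2 is in the spirit of supermodular comparisons of queues [15]. Our contributions are the reduction of the refused stake to a queue, the thinning in proportion to stakes, and the bounds that follow.

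## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Video Streaming Model

We use the model of [18], and allow channels and budgets to depend on the frame. The state of user $n$ is $(b,\gamma)$. Here $b\in\{0,\dots,B\}$ counts buffered chunks, with $B\ge1$, and $\gamma$ is the bitrate last received. An action $(R,w)$, taken from a finite set, selects a bitrate $R$ and an amount $w\ge0$ of resource.

The channel can then carry a random number $C$ of chunks, with $C=0$ if $w=0$. The law of $C$ depends only on $(n,t,R,w)$, and it is drawn independently for each user and frame. Deliveries stop when the buffer is full, so the number of delivered chunks and the next buffer level are

$$D=\min\{C,\;B-(b-1)^+\},\qquad b'=(b-1)^++D. \tag{2}$$

We apply this cap also when $b=0$, which keeps $b'\le B$. The next value of $\gamma$ is $R$ if $D>0$, and is unchanged otherwise. The QoE of the frame is

$$D\,q_n(R)-\alpha_n\mathbb 1_{\{b=0\}}-\beta_n|q_n(R)-q_n(\gamma)|\mathbb 1_{\{D>0\}}, \tag{3}$$

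where $0\le q_n\le\bar q_n$, $\bar q_n>0$ and $\alpha_n,\beta_n\ge0$.

### 3.2 MDP-based Problem Formulation

Section 4 applies to the following more general problem. User $n$ is a finite MDP with kernel $P_n(s'|s,a;t)$, reward $r_n(s,a,s';t)$ and resource use $w_n(s,a;t)\ge0$. It has an idle action $0$ with $w_n(s,0;t)=0$. Initial states are independent across users, and so are transitions given the states and actions. A policy may be randomized and history-dependent. It is *feasible* if, almost surely,

$$\sum_{n=1}^N w_n(S_n(t),A_n(t);t)\le W_t,\qquad t=1,\dots,T, \tag{4}$$

where the budgets $W_t>0$ are arbitrary. Let $V^\pi$ be the expected total reward of $\pi$, and let $V^{opt}$ be its maximum over feasible policies.

**Definition 1.** *A number $\rho_n>0$ is a stake for user $n$ if the total rewards of any two possible trajectories of that user differ by at most $\rho_n$.*

For per-frame rewards in $[0,1]$, we may take $\rho_n=T$.

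## 4 INDEX POLICY DESIGN AND ANALYSIS

### 4.1 The Relaxed Problem

Requiring (4) only in expectation gives an LP in the occupancy measures $\mu_n(s,a;t)\ge0$. Let $\bar r_n$ be the mean of $r_n$ over the next state, and let $p_n$ be the initial law of user $n$. The LP is

$$\begin{aligned}
V^{LP}:=\max_\mu\ &\sum_{n,t,s,a}\mu_n(s,a;t)\,\bar r_n(s,a;t)\\
\text{s.t. }&\sum_{n,s,a}\mu_n(s,a;t)\,w_n(s,a;t)\le W_t,\\
&\sum_{a'}\mu_n(s',a';t+1)=\sum_{s,a}\mu_n(s,a;t)P_n(s'|s,a;t),\\
&\sum_a\mu_n(s,a;1)=p_n(s).
\end{aligned} \tag{5}$$

Given an optimal $\mu^\star$, let $\xi_n^\star$ choose action $a$ in state $s$ and frame $t$ with probability proportional to $\mu_n^\star(s,a;t)$. It idles if all these numbers vanish. The following is standard [1, 18].

**Lemma 1.** *We have $V^{opt}\le V^{LP}$. If every user follows $\xi_n^\star$, the expected total reward is $V^{LP}$ and the expected resource use in frame $t$ is at most $W_t$.*

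*Proof.* The state-action marginals of a feasible policy satisfy the constraints of (5). By induction on $t$, the marginals under $\xi_n^\star$ equal $\mu_n^\star$. □

### 4.2 The Stake Index Policy

The AP keeps for each user a *shadow* that follows $\xi_n^\star$ and ignores the budget. The shadows make requests, and an index decides which requests are admitted. The policy has one parameter $\theta>0$.

---

**Algorithm 1** `Stake Index Policy` $\pi_\theta$

1. Solve (5), and set the shadow states $\hat S_n(1)=S_n(1)$.
2. Let $\varepsilon_n=\min\{1,\rho_n/\theta\}$. Draw independent marks $Z_n\in\{0,1\}$ with $\mathbb P(Z_n=0)=\varepsilon_n$. Call user $n$ *protected* if $Z_n=1$.
3. In each frame $t$:
   - **Request.** Independently draw $\hat A_n(t)$ from $\xi_n^\star$ at $\hat S_n(t)$. Put $X_n(t)=w_n(\hat S_n(t),\hat A_n(t);t)$.
   - **Rank.** Sort the users in decreasing order of the index $\mathcal I_n(t)=Z_n\rho_n/X_n(t)$, with $\mathcal I_n(t)=\infty$ if $X_n(t)=0$.
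   - **Admit.** Admit the longest prefix whose requests sum to at most $W_t$, and refuse the other users.
   - **Act.** An admitted user takes action $\hat A_n(t)$, provided this uses at most $X_n(t)$ in its real state. All other users idle.
   - **Update.** If a user and its shadow had the same state and action, copy the user's next state to the shadow. Otherwise draw the shadow's next state independently from its kernel.

---

The policy is feasible by construction. It solves one LP, and afterwards needs only sampling and one sort per frame. The proviso in the Act step holds automatically when the two states agree, or when resource use depends only on the action.

Given the past and the admission decisions, the next shadow states are independent with laws $P_n(\cdot|\hat S_n(t),\hat A_n(t);t)$. Hence *the shadows are independent runs of the policies $\xi_n^\star$, and are independent of the marks*. By Lemma 1, they earn $V^{LP}$ in expectation. Moreover, the requests in each frame are independent and satisfy $\sum_n\mathbb E X_n(t)\le W_t$.

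### 4.3 Scale-Free Optimality Gap

**Theorem 1.** *For every instance of Section 3.2 and every $\theta>0$,*

$$V^{opt}-V^{\pi_\theta}\le V^{LP}-V^{\pi_\theta}\le\sum_{n=1}^N\min\Big\{\rho_n,\frac{\rho_n^2}{\theta}\Big\}+\frac32T\theta. \tag{6}$$

*Consequently:*

*(i) The choice $\theta=\sqrt{2/(3T)}\,\|\rho\|_2$ gives $V^{LP}-V^{\pi_\theta}\le\sqrt{6T}\,\|\rho\|_2$. For per-frame rewards in $[0,1]$ and $\rho_n=T$, this is $\sqrt6\,T^{3/2}\sqrt N$.*

*(ii) A choice of $\theta$ depending only on $T$ and $\rho$ gives $V^{LP}-V^{\pi_\theta}\le\sqrt6\,\Phi_T(\rho)$.*

**Remark 1.** In the regime of [18, Theorem 1], the gap is $O(\sqrt\eta)$. More generally, for rewards in $[0,1]$, the loss per user and frame is at most $\sqrt{6T/N}$. It therefore vanishes along every sequence of instances with $T=o(N)$, even if single users can request the whole budget. The bound of [10] needs $T^2K|\mathcal S|=o(N)$ for the same conclusion.

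The proof rests on two lemmas about a single frame. For $k\ge0$, write $J_k=\{0\}\cup[k,\infty)$. Theorem 1 uses only $J_0=[0,\infty)$.

**Lemma 2.** *Let $Y_1,\dots,Y_N\ge0$ be independent with finite means, let $\rho_n>0$ and $W>0$, and define*

$$F(u)=\sum_n\min\{uY_n,\rho_n\}-uW.$$

*Let $\Pi_n$ be independent Poisson counting processes with rates $\lambda_n=\mathbb EY_n/\rho_n$. Then, for every $k\ge0$,*

$$\mathbb E\sup_{u\in J_k}F(u)\le\mathbb E\sup_{u\in J_k}\Big(\sum_n\rho_n\Pi_n(u)-uW\Big). \tag{7}$$

*Proof.* Both suprema are nonnegative. By monotone convergence, it suffices to prove (7) with $J_k$ replaced by $J=J_k\cap[0,v]$, for each finite $v>k$.

*Step 1: one arrival per user.* Let $U_n$ be uniform on $[0,1]$, independent of each other and of $Y$. Put $\tau_n=\rho_nU_n/Y_n$, with $\tau_n=\infty$ if $Y_n=0$. Then $\rho_n\mathbb P(\tau_n\le u\mid Y)=\min\{uY_n,\rho_n\}$. Conditional Jensen's inequality gives

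$$\mathbb E\sup_{u\in J}F(u)\le\mathbb E\sup_{u\in J}\Big(\sum_n\rho_n\mathbb 1_{\{\tau_n\le u\}}-uW\Big). \tag{8}$$

The $\tau_n$ are independent. On $[0,\infty)$, the law of $\tau_n$ has density

$$f_n(x)=\mathbb E\big[Y_n\mathbb 1_{\{xY_n\le\rho_n\}}\big]/\rho_n\le\lambda_n.$$

*Step 2: superadditivity.* Fix a bounded function $h$ on $J$ and a number $\rho>0$. For a finite set $\sigma\subset[0,v]$ and $x\in[0,v]$, define

$$H(\sigma)=\sup_{u\in J}\big(h(u)+\rho\,|\sigma\cap[0,u]|\big),\qquad g(x)=\Big(\rho+\sup_{u\in J,\,u\ge x}h(u)-H(\emptyset)\Big)^+.$$

Then $0\le g\le\rho$ and $H(\{x\})=H(\emptyset)+g(x)$. We claim that

$$H(\sigma)\ge H(\emptyset)+\sum_{x\in\sigma}g(x). \tag{9}$$

This is clear if $g$ vanishes on $\sigma$. Otherwise, suppose $g$ is positive at exactly $j$ points of $\sigma$, and let $y$ be the largest of them. Then

$$H(\sigma)\ge\sup_{u\in J,\,u\ge y}h(u)+j\rho=H(\emptyset)+g(y)+(j-1)\rho,$$

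and (9) follows because $g\le\rho$.

*Step 3: replacement.* In (8), replace $\mathbb 1_{\{\tau_n\le u\}}$ by $\Pi_n(u)$, one user at a time. At the step for user $n$, condition on all the other processes. Let $h(u)$ be their weighted sum minus $uW$, and let $\rho=\rho_n$. Let $\sigma_n$ be the set of jump times of $\Pi_n$ in $[0,v]$. The expected supremum before the replacement is

$$H(\emptyset)+\int_0^v g f_n\le H(\emptyset)+\lambda_n\int_0^v g=H(\emptyset)+\mathbb E\sum_{x\in\sigma_n}g(x)\le\mathbb EH(\sigma_n).$$

The last quantity is the expected supremum after the replacement. After $N$ steps we obtain (7). □

**Lemma 3.** *Let $L_t$ be the total stake of the protected users refused in frame $t$. Then $\mathbb EL_t\le3\theta/2$.*

*Proof.* Omit $t$ from the notation. Put $Y_n=Z_nX_n$, and define $F$ as in Lemma 2.

Suppose a protected user is refused. Number the users in the order of the ranking, and let $j$ be the first refused user. Then $j$ is protected and $Y_j>0$. Put $u^\ast=\rho_j/Y_j$. Every $n\le j$ has $Y_n=X_n$ and $u^\ast Y_n\le\rho_n$, and these requests sum to more than $W$. Every protected $n>j$ has $u^\ast Y_n\ge\rho_n$. Therefore

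$$F(u^\ast)=u^\ast\Big(\sum_{n\le j}Y_n-W\Big)+L-\rho_j\ge L-\rho_j. \tag{10}$$

A protected user has stake below $\theta$. Hence $L\le\theta+\sup_{u\ge0}F(u)$. This inequality also holds when $L=0$, since $F(0)=0$.

We now use the Pollaczek–Khinchine formula for the mean stationary workload of an M/G/1 queue [2]. If $\sum_n\lambda_n\rho_n<W$, it states that

$$\mathbb E\sup_{u\ge0}\Big(\sum_n\rho_n\Pi_n(u)-uW\Big)=\frac{\sum_n\lambda_n\rho_n^2}{2\big(W-\sum_n\lambda_n\rho_n\big)}. \tag{11}$$

Write $x_n=\mathbb EX_n$, so that $\lambda_n\rho_n=(1-\varepsilon_n)x_n$. If all $x_n$ vanish, then $L=0$. Otherwise, $\sum_nx_n\le W$ and $(1-\varepsilon_n)\rho_n\le\theta\varepsilon_n$ give

$$W-\sum_n\lambda_n\rho_n\ge\sum_n\varepsilon_nx_n>0,\qquad\sum_n\lambda_n\rho_n^2\le\theta\sum_n\varepsilon_nx_n.$$

The sum $\sum_n\varepsilon_nx_n$ cancels, so (11) is at most $\theta/2$. Lemma 2 completes the proof. □

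*Proof of Theorem 1.* A user that is never refused has the same trajectory as its shadow. Any other user earns at most $\rho_n$ less than its shadow. Such a user is either unprotected or counted in some $L_t$. Thus

$$V^{LP}-V^{\pi_\theta}\le\mathbb E\sum_n\rho_n\mathbb 1_{\{n\text{ is ever refused}\}}\le\sum_n\varepsilon_n\rho_n+\sum_t\mathbb EL_t. \tag{12}$$

Lemmas 1 and 3 now give (6).

For (i), bound each minimum in (6) by $\rho_n^2/\theta$. For (ii) with $N>T$, use $\rho_n$ for the $T$ largest stakes and $\rho_n^2/\theta$ for the others, and take $\theta^2=\frac{2}{3T}\sum_{n>T}\rho_n^2$. If $N\le T$, the first inequality of (12) bounds the gap by $\sum_n\rho_n=\Phi_T(\rho)$ for any $\theta$. □

When all requests are small, a safety margin makes overloads rare, as in [4, 8]. The same policy recovers this effect.

**Proposition 1.** *Suppose all stakes equal $\rho$, and $w_n(s,a;t)\le W_t/k$ always holds for some $k>0$. Put $\varepsilon=\sqrt{(2/k)\ln(e+Tk/N)}$ and $\theta=\rho/\varepsilon$. Then $V^{LP}-V^{\pi_\theta}\le2\rho N\varepsilon$.*

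*Proof.* If $\varepsilon\ge1$, use the first inequality of (12). Otherwise, rescale so that $\rho=W_t=1$. In (10) we have $u^\ast\ge k$, so

$$L_t\le\sup_{u\in J_k}F(u)+\mathbb 1_{\{\sum_nY_n>1\}}.$$

Let $\nu=-\ln(1-\varepsilon)$. Then $\nu\ge\varepsilon+\varepsilon^2/2$ and $(1-\varepsilon)(e^\nu-1)=\varepsilon$. The process $\Pi=\sum_n\Pi_n$ has rate at most $1-\varepsilon$, so $e^{\nu\Pi(u)-\varepsilon u}$ is a supermartingale. The maximal inequality gives, for $x\ge0$,

$$\mathbb P\big(\Pi(u)-u>x\text{ for some }u\ge k\big)\le e^{-\varepsilon x-k\varepsilon^2/2}.$$

Integrating over $x$ and applying Lemma 2 gives $\mathbb E\sup_{J_k}F\le e^{-k\varepsilon^2/2}/\varepsilon$.

Since $kY_n\in[0,1]$, convexity gives $\mathbb Ee^{\nu k\sum_nY_n}\le e^{k\varepsilon}$. Hence $\mathbb P(\sum_nY_n>1)\le e^{-k\varepsilon^2/2}$. Together, these bounds yield

$$\sum_t\mathbb EL_t\le\frac{2T}{\varepsilon}e^{-k\varepsilon^2/2}\le\frac{2N}{k\varepsilon}\le N\varepsilon.$$

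Substituting into (12) proves the claim. □

### 4.4 A Matching Lower Bound

**Theorem 2.** *(i) For every $T$ and every $\rho_1\ge\dots\ge\rho_N>0$, some instance of Section 3.2 with these stakes has*

$$V^{LP}-V^{opt}\ge\Phi_T(\rho)/12.$$

*(ii) For all $N,T\ge2$, some instance with two actions, unit activation costs, a constant integer budget and per-frame rewards in $[0,1]$ has*

$$V^{LP}-V^{opt}\ge T\sqrt{N\min\{N,T\}}\,/\,28.$$

**Remark 2.** Theorems 1 and 2 show that the worst-case LP gap is $\Theta(\Phi_T(\rho))$. Since $T\sum_{n>T}\rho_n^2\le(\sum_{n\le T}\rho_n)\|\rho\|_1$, this gap is $o(\|\rho\|_1)$ *if and only if the $T$ largest stakes form a vanishing share of the total*. In particular, the condition $T=o(N)$ in Remark 1 cannot be weakened for a guarantee against the LP bound on all instances.

*Proof.* We use Szarek's inequality [17]: for independent uniform signs $\zeta_n$ and real numbers $c_n$,

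$$\mathbb E\Big|\sum_n\zeta_nc_n\Big|\ge\|c\|_2/\sqrt2. \tag{13}$$

(i) Let $G_t=\{n\le N:n\equiv t\pmod T\}$ and $m_t=\sum_{n\in G_t}\rho_n$. Each user is independently *urgent* with probability $1/2$, as recorded in its initial state. Activating $n\in G_t$ uses $2\rho_n/m_t$ of the resource, and every budget is $1$. The user earns $\rho_n$ if it is urgent and is activated in frame $t$. All other rewards are zero.

Activating each urgent user in its own frame is feasible in expectation, and earns $m_t/2$ on average in frame $t$. The urgent users of $G_t$ have total stake $Q_t=m_t/2+\frac12\sum_{n\in G_t}\zeta_n\rho_n$. A feasible policy earns at most $\min\{Q_t,m_t/2\}$ in frame $t$. By symmetry and (13),

$$V^{LP}-V^{opt}\ge\sum_t\mathbb E(m_t/2-Q_t)^+\ge\frac1{4\sqrt2}\sum_t\Big(\sum_{n\in G_t}\rho_n^2\Big)^{1/2}. \tag{14}$$

The inner sum is at least $\rho_t^2$. It is also at least $\frac1T\sum_{n>T}\rho_n^2$, because $\rho_{t+jT}\ge\rho_n$ whenever $(j+1)T<n\le(j+2)T$. Hence the sum over $t$ is at least each of the two terms in (1), and so at least $\Phi_T(\rho)/2$. Finally, $8\sqrt2<12$.

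(ii) Let $m=\lfloor\min\{N,T\}/2\rfloor$ and $g=2\lfloor N/(2m)\rfloor$. Then $m\ge\min\{N,T\}/3$ and $g\ge N/(2m)$. Form $m$ groups of $g$ users, and give the remaining users zero rewards. Use unit costs and budget $g/2$, with urgency as in (i). An urgent user of group $t$ that is activated in frame $t$ earns $1$ in each of the last $T-m\ge T/2$ frames. There are no other rewards. The calculation in (14) gives a gap of at least

$$\frac T2\cdot\frac{m\sqrt g}{4\sqrt2}\ge\frac{T\sqrt{mN}}{16}\ge\frac{T\sqrt{N\min\{N,T\}}}{28}.\qquad\square$$

**Remark 3.** With $M$ resources per frame, rank the users separately for each resource, using the same marks. Admit a user only if every ranking admits it. Lemma 3 applies to each of the $MT$ constraints, and the construction in Theorem 2(i) can assign one group to each constraint. The worst-case LP gap is therefore $\Theta(\Phi_{MT}(\rho))$, with the same constants.

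## 5 VIDEO STREAMING OVER LONG HORIZONS

In a general instance, one refusal can cost a user all its future reward. In the streaming model, the loss can be charged to the chunks that the user missed. This lets us apply the analysis of Section 4 to short blocks of frames.

### 5.1 The Block Policy

Put $\ell_n=\bar q_n+\alpha_n$. The policy $\pi^{bl}$ is Algorithm 1 with two changes.

**Blocks.** If $T\ge B$, split the frames into consecutive blocks with lengths in $[B,2B)$. If $T<B$, use one block. In a block of length $h$, use $\rho_n=(B+h)\ell_n$ and $\theta=\sqrt{2/(3h)}\,\|\rho\|_2$, with fresh independent marks. The shadows continue across blocks.

**Shared channel.** An admitted user and its shadow use the same value of $C$, even if their states differ. If the AP observes only $D$, it draws $C$ from its conditional law given that observation. The shadow of a refused user draws $C$ independently.

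In both cases the shadow's $C$ has the law prescribed by its action, independently across users. The shadows therefore retain the properties stated in Section 4.2. Resource use depends only on the action, so every admitted user takes its shadow's action.

### 5.2 Asymptotic Optimality Uniformly in the Horizon

**Theorem 3.** *In the model of Section 3.1, for all channel laws, budgets and horizons,*

$$V^{opt}-V^{\pi^{bl}}\le V^{LP}-V^{\pi^{bl}}\le\sqrt{27\,BT\max\{B,T\}}\;\|\ell\|_2. \tag{15}$$

*In particular, for $T\ge B$ the loss per user and frame is at most $\sqrt{27B/N}\,\max_n\ell_n$.*

**Remark 4.** For fixed $B$ and bounded $\ell_n$, the loss per user and frame tends to zero uniformly in $T$. The bound does not involve the switching weights $\beta_n$, the number of bitrates, or the probability of a successful transmission.

**Lemma 4.** *On every sample path, the total QoE of shadow $n$ exceeds that of user $n$ by at most $\ell_n$ times the number of chunks that the shadow receives in frames where the user is refused.*

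*Proof.* Omit $n$. Use hats for shadow quantities and primes for next-frame values, and let $r$ denote the QoE (3). Define

$$e=\hat b-b,\qquad d=|q(\hat\gamma)-q(\gamma)|,\qquad\Psi=\alpha e+\beta d,\qquad\iota=\mathbb 1_{\{b=0<\hat b\}}.$$

Initially $e=d=0$. Assume inductively that $e\ge0$. Then $(\hat b-1)^+-(b-1)^+=e-\iota\ge0$, and the rebuffering terms contribute exactly $\alpha\iota$ to $\hat r-r$.

*Admitted frame.* The map $x\mapsto\min\{x+C,B\}$ is nondecreasing and 1-Lipschitz, so $0\le e'\le e-\iota$. The user has at least as much free space as the shadow, so $D\ge\hat D$. Both have room for at least one chunk.

If $C>0$, both receive a chunk. The user's switching penalty then exceeds the shadow's by at most $\beta d$, and $d'=0$. If $C=0$, neither pays a switching penalty, and $d'=d$. In both cases,

$$\hat r-r\le\alpha\iota+\beta(d-d')\le\Psi-\Psi'.$$

*Refused frame.* Here $D=0$ and $e'=e-\iota+\hat D\ge0$. By the triangle inequality, the shadow's switching penalty is at least $\beta(d'-d)$. Hence

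$$\hat r-r\le\bar q\hat D+\alpha\iota+\beta(d-d')=\ell\hat D+\Psi-\Psi'.$$

Sum over the frames. The potential $\Psi$ starts at zero and stays nonnegative, which proves the lemma. □

*Proof of Theorem 3.* By (2), $\hat D\le\hat b'-\hat b+1$. A shadow therefore receives at most $B+h$ chunks in a block of length $h$. By Lemma 4, the total loss is at most the sum over blocks of

$$\sum_n(B+h)\ell_n\,\mathbb 1_{\{n\text{ is refused in the block}\}}.$$

Lemma 3 and the second inequality of (12) treat the $\rho_n$ only as positive weights, so they apply within each block. The expectation of the last display is thus at most

$$\frac{\|\rho\|_2^2}{\theta}+\frac32h\theta=\sqrt{6h}\,(B+h)\|\ell\|_2.$$

For $B\le h\le2B$ we have $(B+h)/\sqrt h\le3\sqrt{B/2}$. A block then contributes at most $h\sqrt{27B}\,\|\ell\|_2$, and summing proves (15) for $T\ge B$. For $T<B$, the single block contributes at most $2B\sqrt{6T}\,\|\ell\|_2$, which also satisfies (15). □

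### 5.3 Tightness for Time-Varying Channels

**Theorem 4.** *Let $B,T\ge2$, and let $N$ be a positive multiple of $2(B+1)$. There is a streaming instance with time-varying channels, a constant budget and all $\ell_n=1$ such that*

$$V^{LP}-V^{opt}\ge(T-1)\sqrt{BN}/14.$$

*Proof.* Use one bitrate, with $q_n=1$ and $\alpha_n=\beta_n=0$, and start with empty buffers. Form $B+1$ groups of even size $g=N/(B+1)$. The resource levels are $0$, $1/(2g)$ and $1$, and the budget is $(g+1)/2$.

In each frame $t<T$, group $t\bmod(B+1)$ starts a two-frame *round*:

- In the first frame, any $w>0$ gives $C=B$ with probability $1/2$, and $C=0$ otherwise.
- In the second frame, $w=1$ gives $C=B$, and smaller levels give $C=0$.

Outside its rounds, a user has $C=0$. There are $B-1$ frames between consecutive rounds of a group, so $(b-1)^+=0$ at the start of each round. A success in the first frame thus delivers $B$ chunks. Service at level $1$ in the second frame delivers one chunk after such a success, and $B$ chunks otherwise.

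Consider giving $1/(2g)$ to every user of the group in the first frame, and $1$ to each unsuccessful user in the second. This uses at most $1/2+g/2$ per frame in expectation, and earns $gB$ per round. Hence $V^{LP}\ge(T-1)gB$.

A feasible policy gives level $1$ to at most $g/2$ users in a frame. If $y$ users succeed in the first frame of a round, the round therefore earns at most

$$gB-B(g/2-y)^++(y-g/2)^+.$$

This expression increases with $y$, and $y$ is stochastically dominated by a $\mathrm{Binomial}(g,1/2)$ variable. By symmetry and (13), the expected reward of the round is at most $gB-(B-1)\sqrt g/(4\sqrt2)$. Sum over the $T-1$ rounds, and use $(B-1)/\sqrt{B+1}\ge\sqrt{B/6}$ and $8\sqrt3<14$. □

## 6 CONCLUSION

For independent users with known finite models, nonnegative resource use and a free idle action, we determined the worst-case LP gap of finite-horizon restless multi-action bandits up to a universal constant, for every horizon and stake profile. An index policy that solves one LP attains this order. In the streaming model with a fixed buffer size and bounded QoE parameters, its block version is asymptotically optimal uniformly in the horizon, the channels and the budgets. The best constants remain open, as does the exact dependence on the buffer size for time-invariant channels.

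## REFERENCES

[1] E. Altman. 1999. *Constrained Markov Decision Processes*. CRC Press.

[2] S. Asmussen. 2003. *Applied Probability and Queues* (2nd ed.). Springer.

[3] J.-P. Aubin and I. Ekeland. 1976. Estimates of the Duality Gap in Nonconvex Optimization. *Mathematics of Operations Research* 1.

[4] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. 2012. Solving Packing Integer Programs via Randomized Rounding with Alterations. *Theory of Computing* 8.

[5] D. B. Brown and J. E. Smith. 2020. Index Policies and Performance Bounds for Dynamic Selection Problems. *Management Science* 66.

[6] D. B. Brown and J. Zhang. 2025. Fluid Policies, Reoptimization, and Performance Guarantees in Dynamic Resource Allocation. *Operations Research*. doi:10.1287/opre.2022.0601.

[7] G. B. Dantzig. 1957. Discrete-Variable Extremum Problems. *Operations Research* 5.

[8] F. de Nijs, E. Walraven, M. de Weerdt, and M. Spaan. 2017. Bounding the Probability of Resource Constraint Violations in Multi-Agent MDPs. In *Proc. of AAAI*.

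[9] N. Gast, B. Gaujal, and C. Yan. 2021. LP-Based Policies for Restless Bandits: Necessary and Sufficient Conditions for (Exponentially Fast) Asymptotic Optimality. arXiv:2106.10067.

[10] A. Ghosh, D. Nagaraj, M. Jain, and M. Tambe. 2023. Indexability is Not Enough for Whittle: Improved, Near-Optimal Algorithms for Restless Bandits. In *Proc. of AAMAS*. arXiv:2211.00112.

[11] Y. Hong, Q. Xie, Y. Chen, and W. Wang. 2023. Restless Bandits with Average Reward: Breaking the Uniform Global Attractor Assumption. In *Proc. of NeurIPS*.

[12] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang. 2026. Achieving an $O(1/N)$ Optimality Gap in Average-Reward Weakly-Coupled MDPs. arXiv:2609.38132.

[13] W. Hu and P. Frazier. 2017. An Asymptotically Optimal Index Policy for Finite-Horizon Restless Bandits. arXiv:1707.00205.

[14] S. J. Montgomery-Smith. 1990. The Distribution of Rademacher Sums. *Proceedings of the AMS* 109.

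[15] A. Müller and D. Stoyan. 2002. *Comparison Methods for Stochastic Models and Risks*. Wiley.

[16] D. Narasimha and N. Gast. 2025. Model Predictive Control is almost Optimal for Heterogeneous Restless Multi-armed Bandits. arXiv:2511.08097.

[17] S. J. Szarek. 1976. On the Best Constants in the Khinchin Inequality. *Studia Mathematica* 58.

[18] G. Xiong, X. Qin, B. Li, R. Singh, and J. Li. 2022. Index-Aware Reinforcement Learning for Adaptive Video Streaming at the Wireless Edge. In *Proc. of ACM MobiHoc*.

[19] C. Yan, W. Wang, and L. Ying. 2024. Achieving $\tilde O(1/N)$ Optimality Gap in Restless Bandits through Gaussian Approximation. arXiv:2410.15003.

[20] X. Yin, A. Jindal, V. Sekar, and B. Sinopoli. 2015. A Control-Theoretic Approach for Dynamic Adaptive Video Streaming over HTTP. In *Proc. of ACM SIGCOMM*.

[21] G. Zayas-Cabán, S. Jasin, and G. Wang. 2019. An Asymptotically Optimal Heuristic for General Nonstationary Finite-Horizon Restless Multi-Armed, Multi-Action Bandits. *Advances in Applied Probability* 51.

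[22] X. Zhang and P. I. Frazier. 2021. Restless Bandits with Many Arms: Beating the Central Limit Theorem. arXiv:2107.11911.

[23] X. Zhang, Y. Hong, and W. Wang. 2025. Projection-Based Lyapunov Method for Fully Heterogeneous Weakly-Coupled MDPs. arXiv:2502.06072.
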